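\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bD}{\bm D}
\newcommand{\bW}{\bm W}
\newcommand{\bL}{\bm L}
\newcommand{\bb}{\bm b}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\qed}{\hfill$\square$}

\title{\Large\bf Worst-case coverage of Gaussian confidence bands under rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Mahalanobis rerandomization, the Kaplan-Meier process has a non-Gaussian limit. Chen and Li (2026) calibrate uniform confidence bands with the Gaussian process that has the same covariance. This article studies the asymptotic cost of that substitution. For every number of covariates, balance threshold, and nominal level $1-\alpha$, we construct covariates and a time window for which the Kaplan-Meier band undercovers. The loss is nevertheless small. If the arm has allocation probability at least one half and the acceptance probability is at most one half, the noncoverage is below $1.102\alpha$ at every level. Without these restrictions, we find the exact worst-case ratio of actual to nominal noncoverage as $\alpha\to0$, for each design and over all Gaussian residual processes. The worst case over all designs tends to an explicit constant, numerically $1.0158$, which Kaplan-Meier bands with a single covariate approach. The proof combines Ehrhard's inequality with the (B) theorem for the Euclidean ball.
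\end{abstract}

\noindent{\it Keywords:} (B) theorem; Ehrhard's inequality; Kaplan-Meier estimator; Rerandomization; Truncated normal distribution; Uniform confidence band

\section{Introduction}

Rerandomization (Morgan and Rubin, 2012) discards treatment allocations whose covariate imbalance exceeds a threshold. Li et al.\ (2018) showed that the difference in means then converges to the sum of a normal variable and an independent truncated normal component. Limits of this type have since been obtained for factorial effects (Li et al., 2020), for M-estimators (Wang and Li, 2024), and under interference (Yuan et al., 2026). Chen and Li (2026) proved the functional version for the Kaplan-Meier (KM) estimator and its inverse probability of censoring weighted (IPCW-KM) counterpart.

For uniform inference, Chen and Li (2026, Section 5.2) take the critical value from a Gaussian process whose covariance matches that of the limit. The resulting confidence bands (CBs) perform well in their simulations. The limit is not Gaussian, however, so weak convergence does not establish their coverage. One might expect the substitution to be conservative at high confidence levels, since it replaces a bounded component by an unbounded one. We ask whether this is so and, if not, how much coverage can be lost.

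Existing comparisons do not answer the question. Li et al.\ (2020) proved that the rerandomization limit is more peaked than the Gaussian limit without rerandomization. This justifies bands that ignore the variance reduction, but not bands that use it. Yuan et al.\ (2026) caution against Gaussian critical values for a scalar effect. Anderson's theorem and its one-sided analogue (Fogarty, 2026) compare a Gaussian law with a more dispersed law, whereas our two laws have equal covariances. At equal covariance, Nayar and Tkocz (2016) and Pinelis (2016) compare the tails of sums of spherical vectors with Gaussian tails. They treat the Euclidean norm, and Pinelis's constant is $2e^3/9\approx4.46$. A coverage guarantee requires the supremum norm, an arbitrary Gaussian residual, and a constant close to one.

We obtain three findings. First, no confidence level makes the substitution conservative in general: for every design and level, some KM band undercovers. Second, the KM noncoverage exceeds its nominal value by at most an explicit factor, at every level. Under equal allocation and acceptance probability at most one half, a nominal 95\% band has asymptotic coverage at least 94.49\%, whatever the number of covariates. Third, we determine the exact worst-case factor as $\alpha\to0$, for each design and over all designs at once. The latter is
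\begin{align}\label{eq:cstar}
C_*=\max_{\lambda>0}\frac{e^{\sqrt3\lambda}-1}{2\sqrt3\,\lambda\,e^{\lambda^2/2}\,\Phi(\lambda)}\approx1.0158,
\end{align}
where $\Phi$ is the standard normal distribution function.

These findings have a geometric explanation. The set of paths inside a band is convex and has corners. Near a corner, noncoverage responds to the length of the imbalance vector rather than to its squared length, and at a fixed variance truncation increases the mean length. Convexity also limits the loss. In bounded dimension, Ehrhard's (1983) inequality reduces the problem to cones. In high dimension, we use the extension by Cordero-Erausquin and Rotem (2023) of the (B) theorem of Cordero-Erausquin et al.\ (2004). Klartag and Vershynin (2007) earlier combined the Gaussian (B) theorem with a constant-factor comparison of spherical and Gaussian measures to study small ball probabilities.

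Section \ref{sec:prelim} defines the band and its asymptotic noncoverage, and Section \ref{sec:main} states the results. Sections \ref{sec:strat} and \ref{sec:num} give extensions and numerical values, and Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials that follow.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rerandomization and the limiting process}

Each of $n$ independent units is proposed for arm $a\in\{0,1\}$ with probability $\pi_a\in(0,1)$. The allocation is accepted when the squared Mahalanobis distance between the arm means of $p$ covariates $\bm Z$ is below $c\in(0,\infty)$. We call $(p,c)$ the design and hold it fixed as $n\to\infty$.

Let $F_j$ be the $\chi^2_j$ distribution function, so that $F_p(c)$ is the limiting acceptance probability. Let $\bD\sim\mathcal N(\bm0,\mathbf I_p)$, and let $\bL$ have the law of $\bD$ given $|\bD|^2\le c$, where $|\cdot|$ is the Euclidean norm. Then
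\[
\Cov(\bL)=\kappa\mathbf I_p,\qquad \kappa=F_{p+2}(c)/F_p(c),
\]
and $\bW=\kappa^{-1/2}\bL$ has identity covariance. Let $\widehat S$ estimate a function $S$ on a set $\calT$, and write $\|\cdot\|$ for the supremum norm on $\calT$.

\begin{assumption}[Limiting process]\label{asp:limit}
In $\ell^\infty(\calT)$, $\sqrt n(\widehat S-S)$ converges weakly to
\begin{align}\label{eq:limit}
\X(t)=\G(t)+\bb(t)^\top\bL,
\end{align}
where $\G$ is a tight mean-zero Gaussian process independent of $\bL$, the function $\bb:\calT\to\R^p$ is bounded, and $\X$ is not identically zero.
\end{assumption}

Theorem 2 of Chen and Li (2026) establishes this limit, under their sampling and censoring conditions, for the KM and IPCW-KM estimators of the survival function of the potential event time $T(a)$. The KM influence function has the form $\one(A=a)\psi_t/\pi_a$, where $A$ is the assignment and $\psi_t$ is a mean-zero function of the unit's data under arm $a$. For an influence function of this form, their formulas read
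\begin{equation}\label{eq:km}
\begin{aligned}
\bb(t)&=(\pi_{1-a}/\pi_a)^{1/2}\,\Cov(\bm Z)^{-1/2}\Cov(\bm Z,\psi_t),\\
\Cov\{\G(s),\G(t)\}&=\Cov(\psi_s,\psi_t)/\pi_a-\bb(s)^\top\bb(t).
\end{aligned}
\end{equation}

\subsection{The Gaussian band and its noncoverage}

The Gaussian process with the covariance of $\X$ is $\X^\circ=\G+\kappa^{1/2}\bb^\top\bD$, with $\bD$ independent of $\G$. The distribution function of $\|\X^\circ\|$ is log-concave and lies in $(0,1)$ on $(0,\infty)$, so it is continuous and strictly increasing there. For $\alpha\in(0,1)$, define $q_\alpha$ by $\Pb(\|\X^\circ\|>q_\alpha)=\alpha$.

The Gaussian band is $\widehat S\pm\widehat q/\sqrt n$, where $\widehat q$ is any consistent estimator of $q_\alpha$. The law of $\X$ is absolutely continuous with respect to that of $\X^\circ$, so the noncoverage probability converges to
\[
\beta(\alpha)=\Pb(\|\X\|>q_\alpha).
\]
We write $\overline\beta(\alpha;p,c)$ for the supremum of $\beta(\alpha)$ over all triples $(\calT,\G,\bb)$ of the kind allowed in Assumption \ref{asp:limit}.

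\section{Asymptotic coverage under rerandomization}\label{sec:main}

\subsection{Undercoverage of the KM band}

We first show that the Gaussian band is not valid in general.

\begin{theorem}\label{thm:under}
Fix a design $(p,c)$, $\pi_a\in(0,1)$, and $\alpha\in(0,1)$. Let $S$ be a continuous survival function with $S(0)=1$ and $0<S(\tau)<1/2$. There exist a joint law of $T(a)$ and $\bm Z$, under which $T(a)$ has survival function $S$, and an interval $\calT\subset[0,\tau]$ such that, with no censoring on $[0,\tau]$, the Gaussian KM band on $\calT$ has $\beta(\alpha)>\alpha$.
\end{theorem}

Theorem \ref{thm:under} shows that no choice of balance threshold or confidence level guarantees the nominal coverage. The construction uses a short window around the median and a covariate that predicts whether the event falls in that window.

\subsection{Geometric illustration of the undercoverage}

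An excess of that covariate in arm $a$ raises the estimated curve at the start of the window and lowers it at the end. After scaling, the errors at the two endpoints are $N+\epsilon\xi$ and $N-\epsilon\xi$. Here $N$ is standard normal, $\epsilon$ is small, and $\xi$ is an independent variable that carries the imbalance. Both endpoints are covered when $(N,\xi)$ lies in the diamond $|N|+\epsilon|\xi|\le q$, and
\[
\Pb(|N|+\epsilon|\xi|>q)=2\Phi(-q)+2\epsilon\,\phi(q)\,\E|\xi|+O(\epsilon^2),\qquad\phi=\Phi'.
\]
The first-order term involves $\E|\xi|$, which matching variances does not control. For $p=1$ and $c\to0$, $\bW$ becomes uniform on $[-\sqrt3,\sqrt3]$. Its mean absolute value is then $0.866$, against $0.798$ for a standard normal variable.

\subsection{A coverage guarantee at every level}

We next introduce a condition for bounding the loss at a fixed level.
\begin{itemize}
\item[(C1)] For some $\theta\in(0,\infty)$, the kernel $\Cov\{\G(s),\G(t)\}-\theta^{-1}\bb(s)^\top\bb(t)$ is positive semidefinite.
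\end{itemize}
Condition (C1) says that, before rerandomization, the imbalance explains at most a fraction $\theta/(1+\theta)$ of the variance of any finite linear combination of the limiting errors. It holds with $\theta=\pi_{1-a}/\pi_a$ whenever \eqref{eq:km} does. Indeed, projecting $\psi_t$ on $\bm Z$ shows that $\Cov(\psi_s,\psi_t)-(\pi_a/\pi_{1-a})\bb(s)^\top\bb(t)$ is positive semidefinite. Thus (C1) is automatic for the KM estimator. The reason is that rerandomization balances the arms against each other but leaves the sampling error of the pooled covariate mean intact.

\begin{theorem}\label{thm:all}
Under Assumption \ref{asp:limit} and Condition (C1), for every $\alpha\in(0,1)$,
\begin{align}\label{eq:all}
\beta(\alpha)\le\alpha\left\{(1+v)\,e^{-v/(1+v)}\right\}^{A_p},\qquad v=\frac{\theta c}{p+2},
\end{align}
where $A_1=2$ and $A_p=(p+2)/(2p)$ for $p\ge2$. In particular, if $\theta c\le p$, then $\beta(\alpha)\le(4/e)^{1/4}\alpha<1.102\,\alpha$.
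\end{theorem}

For the KM estimator, the bound in Theorem \ref{thm:all} can be computed before any outcome is observed. Because the median of $\chi^2_p$ is below $p$, the requirement $\theta c\le p$ holds whenever $\pi_a\ge1/2$ and $F_p(c)\le1/2$. Some condition like (C1) is needed for such a bound at all levels. If $p=2$, $\|\X\|=|\bL|$, and $\alpha=1/e$, then $\beta(\alpha)/\alpha\to e/2$ as $c\to0$.

\subsection{The sharp constant at high confidence levels}

As $\alpha\to0$, Condition (C1) can be dropped and the worst case can be found exactly. Define
\[
C(p,c)=\max_{\lambda\ge0}\frac{\E e^{\lambda|\bW|}}{\E e^{\lambda|\bD|}}.
\]

\begin{theorem}\label{thm:design}
(i) For every design, $\lim_{\alpha\to0}\overline\beta(\alpha;p,c)/\alpha=C(p,c)>1$. (ii) For every $\epsilon>0$, there is $\alpha_0>0$, depending only on $\epsilon$, such that $\overline\beta(\alpha;p,c)\le\{C(p,c)+\epsilon\}\alpha$ for all $\alpha\le\alpha_0$, $p\ge1$, and $c>0$.
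\end{theorem}

The limit in Theorem \ref{thm:design}(i) is approached when $\|\X\|$ is $|N|$ plus a small multiple of $|\bW|$, so that the coverage region is a double cone. Part (ii) is uniform in the design, which allows us to maximize over designs before letting $\alpha\to0$.

\begin{theorem}\label{thm:sharp}
With $C_*$ defined in \eqref{eq:cstar},
\[
\lim_{\alpha\to0}\ \sup_{p\ge1,\,c>0}\frac{\overline\beta(\alpha;p,c)}{\alpha}=\sup_{p\ge1,\,c>0}C(p,c)=C_*.
\]
The limit is also $C_*$ when the supremum of $\beta(\alpha)/\alpha$ is taken only over KM bands with $p=1$, with the threshold, allocation probability, time interval, and data distribution allowed to vary.
\end{theorem}

Theorem \ref{thm:sharp} says that, in the limit of high confidence, Gaussian calibration inflates noncoverage by at most about 1.6\% of its nominal value, and that this figure cannot be improved. The KM examples that approach it have discrete event times, $c\to0$, and $\pi_a\to0$.

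\section{Extensions to stratified rerandomization and other estimands}\label{sec:strat}

The upper bounds use only the form of \eqref{eq:limit}. Theorem 6 of Chen and Li (2026) states a limit of this form under stratified rerandomization. Whenever that limit holds, so do the upper bounds in Theorems \ref{thm:design} and \ref{thm:sharp}, and Theorem \ref{thm:all} applies with any $\theta$ satisfying (C1).

Continuous linear maps preserve the form of \eqref{eq:limit}. Theorems \ref{thm:design} and \ref{thm:sharp} therefore also bound the noncoverage of bands with fixed bounded weights and of bands for Hadamard-differentiable transforms, such as the restricted mean survival curve. They apply to the difference of two survival curves when Assumption \ref{asp:limit} holds for that difference, even though (C1) may then fail.

\section{Numerical illustration}\label{sec:num}

Table \ref{tab:num} evaluates Theorem \ref{thm:all} for the KM estimator under equal allocation. The first two rows use the thresholds of the simulations and the geometric illustration in Chen and Li (2026). The entries are bounds on asymptotic coverage and involve no simulation.

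\begin{table}[htbp]
\centering
\caption{Guarantees for a nominal 95\% KM band with $\pi_a=1/2$.}\label{tab:num}
\begin{tabular}{ccccc}
\toprule
$p$&$c$&$F_p(c)$&$\beta(\alpha)/\alpha$ at most&Coverage (\%) at least\\
\midrule
2&1.830&.60&1.0649&94.67\\
2&0.325&.15&1.0030&94.98\\
5&1.610&.10&1.0142&94.92\\
10&4.865&.10&1.0317&94.84\\
any&$\le p$&&1.1014&94.49\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Gaussian calibration under Mahalanobis rerandomization is not exactly valid, but its error admits bounds that are free of the dimension. Exact asymptotic coverage is obtained by simulating $\bL$ in \eqref{eq:limit} instead of $\kappa^{1/2}\bD$. Our results describe what remains guaranteed when only the corrected covariance function is reported or passed to software for Gaussian bands.

The shape of the balance criterion matters. Suppose instead that each coordinate of $\bD$ is truncated separately at a fixed threshold, and take $\G=0$, $\calT=\{-1,1\}^p$, and $\bb(t)=t$. Then $\|\X\|=\sum_j|L_j|$, and each term has a larger mean than its variance-matched Gaussian counterpart. By the law of large numbers, coverage tends to zero as $p\to\infty$ at every fixed level.

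We have not determined the exact worst case at a fixed level such as 95\%. The constant in Theorem \ref{thm:all} is not claimed to be sharp, and we give no numerical value for $\alpha_0$ in Theorem \ref{thm:design}. All results let $n\to\infty$ first, so they do not address finite-sample error or a number of covariates that grows with $n$.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Auxiliary results}

Throughout, $N$ and $N'$ are standard normal, $\calE$ is standard exponential, and $\bm U$ is uniform on the unit ball of $\R^p$. These variables, $\bD$, and $\bL$ are mutually independent. Put $Y=|\bW|^2$, $\sigma=c/\kappa$, and
\[
u(\bm x)=\Pb(\|\G+\kappa^{1/2}\bb^\top\bm x\|>q_\alpha),
\]
so that $\alpha=\E u(\bD)$ and $\beta=\beta(\alpha)=\E u(\bW)$. We use two published results.
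\begin{itemize}
\item[(F1)] If $K_0$ and $K_1$ are convex sets of positive standard Gaussian measure, and $G(s)$ is the measure of $(1-s)K_0+sK_1$, then $\log G$ and $\Phi^{-1}(G)$ are concave on $[0,1]$ (Pr\'ekopa, 1973; Ehrhard, 1983).
\item[(F2)] If $f$ is even and log-concave on $\R^p$, then $x\mapsto\E f(e^x\bm U)$ is log-concave on $\R$ (Cordero-Erausquin and Rotem, 2023, display (4) and Corollary 2).
\end{itemize}

By tightness, the norm in the definition of $u$ is a supremum over a countable set. Apply (F1) on finite subsets and take monotone limits. This shows that $u$ is even, that $1-u$ is log-concave, and that $\max\{\Phi^{-1}(u),-M\}$ is convex for every finite $M$. In particular, $u$ has convex sublevel sets and is nondecreasing along rays from the origin. Its spherical average is therefore nondecreasing, and any rotationally invariant vector $\bm R$ with a density satisfies
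\begin{align}\label{eq:radial}
\E u(\bm R)\le\E u(\bD)\,\sup_{s>0}\frac{\Pb(|\bm R|^2>s)}{\Pb(|\bD|^2>s)}.
\end{align}

The density $f_Y$ of $Y$ is proportional to $y^{p/2-1}e^{-\kappa y/2}$ on $(0,\sigma)$. We include two limiting cases. At $c=0$, $\kappa=0$, $\sigma=p+2$, and $\bW=(p+2)^{1/2}\bm U$ in law. At $c=\infty$, $\bW=\bD$ in law.

\begin{lemma}\label{lem:order}
(i) Both $\kappa$ and $\sigma$ increase with $c$, and $\sigma\ge p+2$. (ii) $Y$ increases in convex order with $c\in[0,\infty]$. For $c<\infty$ and strictly convex $\varphi$, $\E\varphi(Y)<\E\varphi(|\bD|^2)$. (iii) In law, $\bW=V^{1/2}\bm U$ and $\bD=(V^\circ)^{1/2}\bm U$, with independent factors and $V^\circ\sim\chi^2_{p+2}$. The law of $V$ consists of an atom at $\sigma$ and a density proportional to $y^{p/2}e^{-\kappa y/2}$ on $(0,\sigma)$. It is smaller than the law of $V^\circ$ in convex order.
\end{lemma}

\noindent{\it Proof.} (i) The mean $p\kappa=\E(\chi^2_p\mid\chi^2_p\le c)$ increases with $c$. The ratio $p/\sigma$ is the mean of the density proportional to $x^{p/2-1}e^{-cx/2}$ on $(0,1)$, and so decreases from $p/(p+2)$.

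(ii) We use the cut argument of Karlin and Novikoff (1963). For $c<c'$, the ratio of the two densities of $Y$ increases on $(0,\sigma)$ and vanishes beyond $\sigma=\sigma(c)$. Their difference is thus nonnegative on an interval and nonpositive off it. Both laws have mean $p$, so we may subtract from $\varphi$ its chord over this interval, and the inequality follows. It is strict for strictly convex $\varphi$ because the second law has mass beyond $\sigma$.

(iii) For $y\le c$, $e^{-y/2}=\int_y^c\tfrac12e^{-x/2}dx+e^{-c/2}$. This writes the law of $\bL$ as a mixture of uniform laws on balls, and rescaling gives the stated law of $V$. Since $\E|\bW|^2=\E|\bD|^2$, we have $\E V=\E V^\circ$. The cut argument applies again, with a tangent in place of the chord if the interval reduces to the atom. \qed

\begin{lemma}\label{lem:chord}
Let $P$ and $Q$ be probability measures on an interval with interior point $r$. Suppose that $P$ has no mass to the right of $r$, and has a bounded nondecreasing density with respect to $Q$ strictly to the left of $r$. Let $\Psi$ be bounded, continuous, and nondecreasing on $(-\infty,\infty]$. Let $g$ be convex, nondecreasing, finite near $r$, and valued in $(-\infty,\infty]$. If $\int\Psi(g)dP>\int\Psi(g)dQ$, then there is $\gamma>0$ such that $\ell(x)=g(r)+\gamma(x-r)$ satisfies
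\[
\int\Psi(\ell)dQ=\int\Psi(g)dQ,\qquad\int\Psi(\ell)dP\ge\int\Psi(g)dP.
\]
\end{lemma}

\noindent{\it Proof.} At $\gamma=0$, $\int\Psi(\ell)dQ=\Psi\{g(r)\}\ge\int\Psi(g)dP>\int\Psi(g)dQ$. At the left derivative $\gamma=g'_-(r)$, we have $\ell\le g$. By continuity, the equality holds for some $\gamma\in(0,g'_-(r)]$. For this slope, $\ell\ge g$ on an interval $I$ with right endpoint $r$, and $\ell\le g$ elsewhere. Choose $\Lambda\ge0$ such that $dP/dQ\ge\Lambda$ on $I\setminus\{r\}$ and $dP/dQ\le\Lambda$ to the left of $I$. Since $\ell(r)=g(r)$, we obtain $\int\{\Psi(\ell)-\Psi(g)\}\,d(P-\Lambda Q)\ge0$, which gives the inequality. \qed

\section{Proof of Theorem \ref{thm:under}}\label{sec:pfunder}

For small $\eta>0$, choose $\calT=[t_1,t_2]$ with $S(t_1)=(1+\eta)/2$ and $S(t_2)=(1-\eta)/2$. Let $T(0)=T(1)=T$ have survival function $S$, and put $I=\one(t_1<T\le t_2)$. Take
\[
Z_1=(I-\eta)/\{\eta(1-\eta)\}^{1/2}+\varsigma Z_0,\qquad\varsigma>0,
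\]
where $Z_0,Z_2,\ldots,Z_p$ are independent standard normal variables, independent of $T$. The noise keeps $\Pb(T>\tau\mid\bm Z)$ positive, as Chen and Li (2026) require.

Without censoring, $\psi_t=\one(T>t)-S(t)$. With $s=\Pb(T\le t\mid I=1)$,
\[
\psi_t=\tfrac12\{\one(T>t_2)-\one(T\le t_1)\}+(\tfrac12-s)(I-\eta)+I\{\one(T>t)-(1-s)\}.
\]
These three processes are uncorrelated, and only the second is correlated with $\bm Z$. The first has variance $(1-\eta)/4$. The third has $\eta$ times the covariance of a standard Brownian bridge $B(s)$. Hence \eqref{eq:km} gives, in law and with independent components,
\begin{align}\label{eq:window}
2\left(\frac{\pi_a}{1-\eta}\right)^{1/2}\X(t)=N+\eta^{1/2}\Xi(s),\qquad
\Xi(s)=(1-2s)\xi+\frac{2B(s)}{(1-\eta)^{1/2}}.
\end{align}
Here $\xi=(1-\rho)^{1/2}N'+(\rho\kappa)^{1/2}W_1$ and $\rho=\pi_{1-a}/(1+\varsigma^2)$. The same representation holds for $\X^\circ$ with $\xi^\circ$, in which $D_1$ replaces $W_1$.

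By continuity of $S$, $s$ ranges over $[0,1]$. Let $M_\pm=\max_s\{\pm\Xi(s)\}$. The reflection principle gives $\Pb(M_\pm>y\mid\xi)=\exp\{-(1-\eta)(y^2-\xi^2)/2\}$ for $y\ge|\xi|$. Thus each of $M_\pm$ has the law of $\{\xi^2+2\calE/(1-\eta)\}^{1/2}$. The process \eqref{eq:window} stays in $[-q,q]$ exactly when $-q+\eta^{1/2}M_-\le N\le q-\eta^{1/2}M_+$. Locally uniformly in $q>0$, its exit probability is therefore
\[
2\Phi(-q)+2\eta^{1/2}\phi(q)\,\E(\xi^2+2\calE)^{1/2}+O(\eta).
\]
On this scale the Gaussian critical value tends to $z=\Phi^{-1}(1-\alpha/2)$, so
\begin{align}\label{eq:diff}
\beta-\alpha=2\eta^{1/2}\phi(z)\left[\E(\xi^2+2\calE)^{1/2}-\E\{(\xi^\circ)^2+2\calE\}^{1/2}\right]+o(\eta^{1/2}).
\end{align}

It remains to show that the bracket is positive. Since $y^{1/2}$ is a positive multiple of $\int_0^\infty(1-e^{-xy})x^{-3/2}dx$, it suffices that $\E e^{-x\xi^2}<\E e^{-x(\xi^\circ)^2}$ for all $x>0$. Integrating out $N'$ reduces this to $\E e^{-x'W_1^2}<\E e^{-x'D_1^2}$ for $x'>0$. That follows from Lemma \ref{lem:order}(ii) after conditioning on the direction of the vector. Hence \eqref{eq:diff} is positive for small $\eta$. \qed

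\section{Proof of Theorem \ref{thm:all}}

Let $G_\nu(z)=\int_z^\infty y^{\nu-1}e^{-y}dy/\Gamma(\nu)$, and let $P_\nu(z)=G_{\nu+1}(z)-G_\nu(z)=z^\nu e^{-z}/\Gamma(\nu+1)$.

\begin{lemma}\label{lem:gamma}
For $\nu\ge1$, $P_\nu-P_{\nu+1}\le G_\nu/(2\nu)$ on $(0,\infty)$. For $\nu=1/2$, the same holds with the right side multiplied by $4/3$.
\end{lemma}

\noindent{\it Proof.} Put $R(z)=\Gamma(\nu)G_\nu(z)z^{-\nu}e^z=\int_0^\infty(1+y)^{\nu-1}e^{-zy}dy$. The first claim is $R(z)\ge2\{1-z/(\nu+1)\}$, which is trivial for $z\ge\nu+1$. The difference of the two sides, multiplied by $z^\nu e^{-z}$, has derivative
\[
z^{\nu-1}e^{-z}\left\{1-2(z-\nu-1)^2/(\nu+1)\right\}.
\]
With $d=\{(\nu+1)/2\}^{1/2}$, it therefore suffices to check $z_0=2d^2-d$, where the claim reads $dR(z_0)\ge1$. Integration by parts and Jensen's inequality give $\E\log(1+\calE/d)=\E(d+\calE)^{-1}\ge1/(d+1)$. Since $\nu-1=2(d^2-1)\ge0$, a second use of Jensen's inequality gives
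\[
dR(z_0)=\E\exp\{(\nu-1)\log(1+\calE/d)-2(d-1)\calE\}\ge1.
\]
For $\nu=1/2$, the bound $(1+y)^{-1/2}\ge e^{-y/2}$ gives $R(z)\ge1/(z+1/2)\ge\tfrac32(1-2z/3)$, as required. \qed

\medskip
\noindent{\it Step 1: reduction to balls.} For $o\ge0$, put $\bW_o=(o^{1/2}\bW+\bD)/(1+o)^{1/2}$. On a finite subset of $\calT$, Condition (C1) lets us split off $\theta^{-1/2}\bb^\top\bD$ from $\G$. In law,
\[
\X=\G'+(\kappa+1/\theta)^{1/2}\bb^\top\bW_{\kappa\theta},\qquad\X^\circ=\G'+(\kappa+1/\theta)^{1/2}\bb^\top\bW_0,
\]
where $\G'$ is an independent mean-zero Gaussian vector. Fix $s>0$ and let $H(o)=\Pb(|\bW_o|^2>s)$. By the argument for \eqref{eq:radial}, followed by a monotone limit over finite subsets, it suffices to bound $H(\kappa\theta)/H(0)$ by the factor in \eqref{eq:all}.

\medskip
\noindent{\it Step 2: the derivative of $H$.} Let $m=p/2$ and $Q(x,z)=\E G_{m+J}(z)$, where $J$ is Poisson with mean $x$. The Poisson representation of the noncentral chi-squared law gives $H(o)=\E Q(x,z)$ at $x=oY/2$ and $z=(1+o)s/2$. With subscripts denoting partial derivatives,
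\[
Q_x=\E P_{m+J},\qquad Q_{xx}=\E(P_{m+J+1}-P_{m+J}),
\]
and $zQ_z=-\E\{(m+J)P_{m+J}\}=-(m+x)Q_x-xQ_{xx}$. Therefore
\[
(1+o)H'(o)=\E\{\tfrac12(Y-p)Q_x-xQ_{xx}\}.
\]
We integrate by parts as in Stein's method. Define $\omega$ on $(0,\sigma)$ by $2yf_Y(y)\omega(y)=\E\{(p-Y)\one(Y\le y)\}$. Since $\E Y=p$, the right side is nonnegative and vanishes at both endpoints. It is at most $\E\{(p-\kappa Y)\one(Y\le y)\}=2yf_Y(y)$. Thus $0\le\omega\le1$, and
\begin{align}\label{eq:H}
(1+o)H'(o)=-\E[\{1-\omega(Y)\}\,xQ_{xx}].
\end{align}

\noindent{\it Step 3: a differential inequality.} Let $e(x)=\E\{m/(m+J)\}$. We have
\[
e(x)=1-x\,\E\frac1{m+1+J}\le1-\frac{x}{m+1}\,e(x),
\]
so $e(x)\le(m+1)/(m+1+x)$. Now $G_{m+J}$ increases in $J$ and $1/(m+J)$ decreases. Lemma \ref{lem:gamma} and Chebyshev's association inequality give
\[
-xQ_{xx}\le\frac{A_p}{m+1}\,x\,e(x)\,Q\le A_p\,\frac{x}{m+1+x}\,Q.
\]
Put $w=o\sigma/(p+2)$. Since $Y\le\sigma$, \eqref{eq:H} yields $(1+o)H'\le A_pHw/(1+w)$. Since $\sigma\ge p+2$, we also have $do/(1+o)\le dw/(1+w)$. At $o=\kappa\theta$, $w=v$, so
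\[
\log\frac{H(\kappa\theta)}{H(0)}\le A_p\int_0^v\frac{w\,dw}{(1+w)^2}=A_p\left\{\log(1+v)-\frac v{1+v}\right\}.
\]
This proves \eqref{eq:all}.

If $\theta c\le p$, then $v\le p/(p+2)$. The integrand increases on $[0,1]$, so the integral is at most $v(\log2-1/2)$. For $p\ge2$, $A_pv\le1/2$, which gives the factor $(4/e)^{1/4}$. For $p=1$, the factor is at most $(4/3)^2e^{-1/2}<1.08$. \qed

\section{Proof of Theorem \ref{thm:design}}

Lemma \ref{lem:order}(ii) gives $\E|\bW|>\E|\bD|$, so $C(p,c)>1$. We prove the lower bound first and then the upper bound in three ranges of designs.

\medskip
\noindent{\it Step 1: the lower bound.} If $\zeta\ge0$ is independent of $N$ and $\E e^{2\zeta}<\infty$, then
\begin{align}\label{eq:tail}
\Pb(|N|+\zeta/q>q)/\Pb(|N|>q)\to\E e^\zeta\qquad(q\to\infty).
\end{align}
Indeed, the ratio given $\zeta$ converges to $e^\zeta$. For $q\ge1$ it is at most $e^{2\zeta}$, because $\log\Phi$ is concave and $\phi(q)/\Phi(-q)\le q+1$.

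Let $\calT$ be the unit sphere, $\G\equiv N$, and $\bb(t)=\lambda t/(q\kappa^{1/2})$. Then $\|\X\|=|N|+\lambda|\bW|/q$ and $\|\X^\circ\|=|N|+\lambda|\bD|/q$. The level $\alpha=\Pb(\|\X^\circ\|>q)$ is positive and continuous in $q$, and tends to zero. It thus takes every small value, with $q\to\infty$ as $\alpha\to0$. By \eqref{eq:tail}, $\liminf_{\alpha\to0}\overline\beta/\alpha\ge C(p,c)$.

\medskip
\noindent{\it Step 2: fixed $p$ and bounded $c$.} Let $c\le c_0$, so that $r=\sigma^{1/2}\le r_0$ for some $r_0=r_0(p,c_0)$. The set $\{u<u(\bm x)\}$ is convex and excludes $\bm x$. Its complement contains an open half-space with $\bm x$ on its boundary, so $\alpha\ge u(\bm x)\Phi(-|\bm x|)$. Hence $\Phi^{-1}(u)\le-z$ on the ball of radius $r_0+1$, where $z=z(\alpha,r_0)\to\infty$ as $\alpha\to0$.

For a unit vector $\bm e$ and $M>z$, put $g(x)=\max[\Phi^{-1}\{u(x\bm e)\},-M]$ on $[0,\infty)$. We claim that, for large $z$,
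\begin{align}\label{eq:ray}
\E\Phi\{g(|\bW|)\}\le\{C(p,c)+K/z^2\}\,\E\Phi\{g(|\bD|)\},
\end{align}
where $K$ depends only on $(p,c_0)$. Apply Lemma \ref{lem:chord} to the laws of $|\bW|$ and $|\bD|$, with $\Psi=\Phi$. It suffices to prove \eqref{eq:ray} for $\ell(x)=-w+\gamma(x-r)$ with $w\ge z$ and $\gamma>0$. Put $\lambda=\gamma\phi(w)/\Phi(-w)\ge\gamma z$. Since $-1\le(\log\Phi)''\le0$,
\begin{align}\label{eq:sandwich}
\exp\left\{\lambda(x-r)-\frac{\lambda^2(x-r)^2}{2z^2}\right\}\le\frac{\Phi\{\ell(x)\}}{\Phi(-w)}\le e^{\lambda(x-r)}.
\end{align}
Choose $\lambda_1$ with $e^{\lambda_1/2}\,\Pb(|\bD|>r_0+1)\ge1$, and let $z^2\ge\lambda_1$.

If $\lambda\le\lambda_1$, then \eqref{eq:ray} follows from \eqref{eq:sandwich} and $e^{-y}\ge1-y$. If $\lambda>\lambda_1$, apply \eqref{eq:sandwich} at $x=r+1$ to the smaller slope that corresponds to $\lambda_1$. By monotonicity, $\Phi\{\ell(x)\}\ge e^{\lambda_1/2}\Phi(-w)$ for all $x\ge r+1$. Then $\E\Phi\{\ell(|\bD|)\}\ge\Phi(-w)\ge\E\Phi\{\ell(|\bW|)\}$, and \eqref{eq:ray} holds again.

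Letting $M\to\infty$ and averaging over $\bm e$ gives $\beta\le\{C(p,c)+K/z^2\}\alpha$.

\medskip
\noindent{\it Step 3: large $p$ and $F_p(c)\le1-\delta$.} Fix $\delta\in(0,1/2)$. In this step, $K$ denotes constants that depend only on $\delta$. We show that
\begin{align}\label{eq:largep}
\beta\le\alpha\,\frac{1+Kp^{-1/2}}{1-K\alpha}\qquad(p\ge K,\ \alpha<1/K).
\end{align}
Chebyshev's inequality gives $c\le c_1=p+(2p/\delta)^{1/2}$ and $F_p(c_1)\ge1/2$. Hence
\[
p\{1-\kappa(c_1)\}=\E(p-\chi_p^2\mid\chi_p^2\le c_1)\le2(2p)^{1/2}.
\]
By Lemma \ref{lem:order}(i), $\sigma\le p+Kp^{1/2}$ for large $p$. The central limit theorem then gives $\Pb(V^\circ>\sigma+p^{1/2})\ge1/K$.

By (F2), $g(x)=-\log\E\{1-u(e^{x/2}\bm U)\}$ is convex. It is nonnegative and nondecreasing. It is also finite, because an even log-concave function with positive integral is positive near the origin. With $\Psi(y)=1-e^{-\max(y,0)}$, Lemma \ref{lem:order}(iii) gives
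\[
\beta=\E\Psi\{g(\log V)\},\qquad\alpha=\E\Psi\{g(\log V^\circ)\}.
\]
We may assume $\beta>\alpha$, so that $g(\log\sigma)>0$. Lemma \ref{lem:chord}, with $r=\log\sigma$, supplies $\ell(x)=\gamma(x-\log y_0)$ with $y_0<\sigma$. Let $\zeta=\max\{\log(V^\circ/y_0),0\}$. Then $\alpha=\E(1-e^{-\gamma\zeta})$, while Jensen's inequality and the convex order give
\[
\beta\le\gamma\,\E\log\max(V/y_0,1)\le\gamma\log\E\max(V/y_0,1)\le\gamma\log\E e^\zeta.
\]

The variable $\zeta$ is a 1-Lipschitz function of $\log V^\circ$. For an independent copy $\zeta'$, it follows that
\[
\E e^\zeta\,\E e^{-\zeta}=\E\cosh(\zeta-\zeta')\le\E V^\circ\,\E(1/V^\circ)=1+2/p.
\]
Hence $\log\E e^\zeta\le\E\zeta+2/p$, and $\Var(\zeta)\le2/p$ because $\cosh y\ge1+y^2/2$. On the other hand,
\[
\E\zeta\ge\log(1+p^{1/2}/\sigma)\,\Pb(V^\circ>\sigma+p^{1/2})\ge1/(Kp^{1/2}).
\]
With $h=\gamma\E\zeta$, we obtain $\beta\le(1+Kp^{-1/2})h$ and $\E(\gamma\zeta)^2\le Kh^2$. Finally, $1-e^{-y}\ge y/(1+y)$ and the Cauchy-Schwarz inequality give
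\[
h^2\le\E\left(\frac{\gamma\zeta}{1+\gamma\zeta}\right)\E\{\gamma\zeta(1+\gamma\zeta)\}\le\alpha(h+Kh^2).
\]
Thus $h\le\alpha/(1-K\alpha)$, which proves \eqref{eq:largep}.

\medskip
\noindent{\it Step 4: $F_p(c)>1-\delta$.} Write $\overline F_p=1-F_p$ and $f_p=F_p'$. Since $\inf_p\overline F_p(p)>0$, we have $c\ge p$ once $\delta$ is below an absolute constant. The probability $\Pb(Y>s)$ is at most $\overline F_p(\kappa s)$, and it vanishes for $s\ge\sigma$. The ratio $\overline F_p(\kappa s)/\overline F_p(s)$ is nondecreasing because $\log\chi^2_p$ has a log-concave density. By \eqref{eq:radial},
\[
\beta/\alpha\le\overline F_p(c)/\overline F_p(\sigma).
\]
Let $\Delta=(2p)^{-1/2}\E\{(\chi_p^2-p)\one(\chi_p^2>c)\}$. Direct integration gives $cf_p(c)=(p/2)^{1/2}\Delta$ and $(1-\kappa)F_p(c)=(2/p)^{1/2}\Delta$. The standardized fourth moment of $\chi^2_p$ is at most $15$, so H\"older's inequality gives $\Delta^2\le\delta$ and $\Delta^2\le(15\delta)^{1/2}\overline F_p(c)$. As $sf_p(s)$ decreases for $s\ge p$,
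\[
\overline F_p(c)-\overline F_p(\sigma)\le cf_p(c)\log\frac1\kappa\le\frac{\Delta^2}{\kappa F_p(c)}\le\frac{(15\delta)^{1/2}}{1-\delta-(2\delta)^{1/2}}\,\overline F_p(c).
\]
Therefore $\beta/\alpha\le1+O(\delta^{1/2})$, uniformly in $p$, $c$, and $\alpha$.

\medskip
\noindent{\it Step 5: conclusion.} Given $\epsilon$, choose $\delta$ so that Step 4 gives $\beta\le(1+\epsilon)\alpha$. For $F_p(c)\le1-\delta$, Step 3 gives the same bound when $p\ge p_0(\epsilon)$ and $\alpha$ is small. The remaining designs have $p<p_0$ and $c\le F_p^{-1}(1-\delta)$, and finitely many applications of Step 2 cover them. Since $C(p,c)\ge1$, this proves (ii). Together with Step 1, it proves (i). \qed

\section{Proof of Theorem \ref{thm:sharp}}

\noindent{\it Step 1: a moment bound.} The ratio in \eqref{eq:cstar} is $\E e^{\lambda|\bW|}/\E e^{\lambda|\bD|}$ at $p=1$ and $c=0$. Its value at $\lambda=0.42$ is $1.01580\ldots$, so $C_*>1.0157$. We first show that $C(p,c)\le C_*$ for every design.

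Let $\mu_j=\E|\bD|^j=2^{j/2}\Gamma\{(p+j)/2\}/\Gamma(p/2)$ and $\delta_j(c)=\bigl|\E|\bW|^j-\mu_j\bigr|$. Here
\begin{align}\label{eq:moments}
\E|\bW|^j=\frac{\mu_jF_{p+j}(c)}{\kappa^{j/2}F_p(c)}\quad(c>0),\qquad\E|\bW|^j=\frac{p(p+2)^{j/2}}{p+j}\quad(c=0).
\end{align}
By Lemma \ref{lem:order}(ii), each $\delta_j$ is nonincreasing in $c$, and
\begin{align}\label{eq:series}
\E e^{\lambda|\bW|}-\E e^{\lambda|\bD|}=\delta_1(c)\lambda-\sum_{j\ge3}\delta_j(c)\lambda^j/j!.
\end{align}

\noindent{\it Step 2: $p\ge4$.} Put $a_p=1+\delta_1(0)/\mu_1$. By \eqref{eq:series} and $\E e^{\lambda|\bD|}\ge e^{\lambda\mu_1}$, we have $C(p,c)\le1+(a_p-1)/e$. Now $a_{p+2}/a_p=\{(p+2)(p+4)\}^{1/2}/(p+3)<1$, $a_4<1.0424$, and $a_5<1.0363$. Hence $C(p,c)<1.0157$.

\medskip
\noindent{\it Step 3: $p=1$, $c\le9/4$, and $\lambda\le2/3$.} To six decimals, $F_1(9/4),\ldots,F_7(9/4)$ are
\[
.866386,\quad.675348,\quad.477833,\quad.310114,\quad.186418,\quad.104669,\quad.055282.
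\]
Thus $\sigma<4.08$ and $\lambda V^{1/2}<1.35$. With $\varphi(x)=(e^x-1)/x$, Lemma \ref{lem:order}(iii) gives $\E e^{\lambda|\bW|}=\E\varphi(\lambda V^{1/2})$. The function $\varphi$ is concave in $x^2$ wherever $(x^2-3x+3)e^x\le3$. The left side equals $3$ at zero, has derivative $x(x-1)e^x$, and is below $2.99$ at $1.35$. The condition therefore holds on $[0,1.35]$. Since $\E V=3$, Jensen's inequality gives $\E e^{\lambda|\bW|}\le\varphi(\sqrt3\lambda)\le C_*\E e^{\lambda|\bD|}$.

\medskip
\noindent{\it Step 4: the remaining cases with $p\le3$.} In each row of the table below, $\delta_1\le d_1$, $\delta_3\ge d_3$, and $\delta_4\ge d_4$. These bounds follow from monotonicity and \eqref{eq:moments} at $c=0$ and $c=9/4$. By \eqref{eq:series}, the ratio is at most $1.0157$ wherever the polynomial
\[
\Pi(\lambda)=0.0157\sum_{j=0}^4\frac{\mu_j\lambda^j}{j!}-d_1\lambda+\frac{d_3\lambda^3}6+\frac{d_4\lambda^4}{24}
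\]
is nonnegative. This polynomial is convex on $[0,\infty)$, so it lies above its tangent at $\lambda_0$. The last two columns give lower bounds, in units of $10^{-4}$, for the value of that tangent at the left end of the range of $\lambda$ and for its slope.
\begin{center}
\begin{tabular}{ccccccccc}
\toprule
$p$&$c$&$\lambda$&$d_1$&$d_3$&$d_4$&$\lambda_0$&Value&Slope\\
\midrule
1&$\le9/4$&$\ge2/3$&.0682&.20&.87&$2/3$&7&500\\
1&$\ge9/4$&$\ge0$&.0397&0&0&.86&13&5\\
2&$\le9/4$&$\ge0$&.0801&.42&2.1&.37&2&27\\
2&$\ge9/4$&$\ge0$&.0554&0&0&.63&20&10\\
3&$\le9/4$&$\ge0$&.0813&.64&3.5&.30&31&79\\
3&$\ge9/4$&$\ge0$&.0624&0&0&.50&37&36\\
\bottomrule
\end{tabular}
\end{center}
Both are positive in every row. Hence $C(p,c)\le C_*$ for all designs. Letting $c\to0$ with $p=1$ shows that $\sup_{p,c}C(p,c)=C_*$. The displayed limit in Theorem \ref{thm:sharp} now follows from Theorem \ref{thm:design}.

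\medskip
\noindent{\it Step 5: KM bands.} Use the construction of Section \ref{sec:pfunder}, but let $T$ take the values $1,2,3$ with probabilities $(1-\eta)/2$, $\eta$, and $(1-\eta)/2$. Take $\tau=2$ and $\calT=[1,2]$. Now $s\in\{0,1\}$, so the supremum norm of \eqref{eq:window} is $|N|+\eta^{1/2}|\xi|$. Set $\eta^{1/2}=\lambda/(q\kappa^{1/2})$ and let $q\to\infty$. As in the proof of Theorem \ref{thm:design}, every small level $\alpha$ occurs, and \eqref{eq:tail} gives
\[
\frac\beta\alpha\to\frac{\E\exp(\lambda|\xi|/\kappa^{1/2})}{\E\exp(\lambda|\xi^\circ|/\kappa^{1/2})}.
\]
As $\pi_a\to0$ and $\varsigma\to0$, we have $\rho\to1$, and the right side tends to $\E e^{\lambda|\bW|}/\E e^{\lambda|\bD|}$. Maximizing over $\lambda$ and letting $c\to0$ shows that the lower limit of the KM worst case is at least $C_*$. The upper bound has already been proved. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

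Chen, X. and Li, F. (2026). Asymptotic theory of rerandomization for survival analysis. arXiv:2604.23393.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\it Journal of Functional Analysis}, 214, 410--427.

Cordero-Erausquin, D. and Rotem, L. (2023). Improved log-concavity for rotationally invariant measures of symmetric convex sets. {\it Annals of Probability}, 51. arXiv:2111.05110.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. {\it Mathematica Scandinavica}, 53, 281--301.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. {\it Pacific Journal of Mathematics}, 13, 1251--1279.

Klartag, B. and Vershynin, R. (2007). Small ball probability and Dvoretzky's theorem. {\it Israel Journal of Mathematics}, 157, 193--207.

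Li, X., Ding, P., and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. {\it Proceedings of the National Academy of Sciences}, 115, 9157--9162.

Li, X., Ding, P., and Rubin, D. B. (2020). Rerandomization in $2^K$ factorial experiments. {\it Annals of Statistics}, 48, 43--63.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. {\it Annals of Statistics}, 40, 1263--1282.

Nayar, P. and Tkocz, T. (2016). A multidimensional analogue of the Rademacher-Gaussian tail comparison. arXiv:1602.07995.

Pinelis, I. (2016). On a multidimensional spherically invariant extension of the Rademacher-Gaussian comparison. {\it Electronic Communications in Probability}, 21.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Scientiarum Mathematicarum}, 34, 335--343.

Wang, B. and Li, F. (2024). Asymptotic inference with flexible covariate adjustment under rerandomization and stratified rerandomization. arXiv preprint.

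Yuan, Z., Li, X., and Li, S. (2026). Rerandomization under interference. arXiv:2609.33730.
\par}

\end{document}
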